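\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{A Sharp Speed Limit for Rebuilding Adherence in Large Oversupplied Vehicle Fleets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Mobility-on-Demand platform with too many drivers needs some of them to stay off the road, but drivers comply only to the extent that past participation has paid off.
We ask whether lost adherence can be rebuilt, and how fast.
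We use the finite-fleet Beta--Bernoulli model of Brar, Su, Kaur and Zardini with i.i.d.\ Poisson demand, and let the platform choose the matching as well as the recommendations.
Let $\theta$ be the ratio of baseline supply to mean demand.
Under uniform matching, the critical ratio in a large market is $4$.
Below it, adherence can be restored from any beliefs.
Above it, a sufficiently distrustful fleet stays trapped with high probability under every recommendation policy.
Our main result determines how fast any matching rule can undo the trap.
Suppose that baseline rates are bounded below, that the drivers' prior failure counts and total counts are of a common order $t_0$, and that $\theta$ is large.
With probability close to one, every policy then needs $t_0\exp\bigl(\frac{\pi}{2}\theta\underline x-O(\log\theta)\bigr)$ epochs to raise fleet adherence to a fixed higher level $\underline x<1$.
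If mean demand exceeds a constant times $(\theta+\log t_0)^3$, a policy that serves drivers in an arbitrary fixed order attains this exponent.
With high probability it keeps adherence above $\underline x$ from epoch $O(t_0e^{\pi\theta\underline x/2})$ on, and it serves almost all expected demand at every epoch.
For fleets with a long history of low adherence, the two bounds agree up to a constant factor.
\end{abstract}

\section{Introduction}

Mobility-on-Demand platforms steer vehicle supply toward passenger demand \cite{zardini}.
With human drivers they can only recommend, and a driver's willingness to comply changes with experience.
Beta models of trust \cite{josang} have been used to build this dependence into repositioning decisions \cite{aavr} and, more recently, into the choice among recommendations, cashback and surge pricing \cite{policymap}.
These works optimize the decisions of one period at a time.

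The long-run feedback loop was isolated by Brar, Su, Kaur and Zardini \cite{source}.
In their model, participation creates congestion, uniform matching turns congestion into failed shifts, and failures erode adherence.
They derive a scalar mean-field recursion.
For constant recommendations at least as strong as baseline participation, they prove that it converges and study the trade-off between adherence and throughput.
For weaker recommendations they exhibit several equilibria \cite[Example~III.1]{source}.
The lowest one has a simple meaning: drivers ignore the advice to stay home, crowd the market, fail, and continue to ignore the advice.
Their control design does not cover this regime.

A separate literature removes bad equilibria by concentrating a scarce resource.
Kleiman and Kilmer \cite{kleiman} show, by game-theoretic arguments and simulation, that sanctioning offenders in a priority order can tip a population into compliance.
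Kapon, Del Carpio and Chassang \cite{kapon} develop and test such a divide-and-conquer scheme for tax collection, in which capacity released by early compliers is reused.
The idea of using a priority order comes from this literature.
The allocation of capacity among customers who remember past service is studied by Adelman and Mersereau \cite{adelman}.

We ask whether a fleet can leave the low-adherence equilibrium of \cite{source}, and what the least possible time is.
The mean-field recursion cannot decide this.
It tracks pooled counts of successes and failures, so it does not see which drivers receive the rides.
The difficulty in the microscopic model is that drivers who wait keep accumulating failures, and therefore become more expensive to win back.
We know of no earlier bound on the recovery time in this model.

We make three contributions, all for the finite stochastic system with i.i.d.\ Poisson demand.
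Write $\theta$ for the ratio of baseline supply to mean demand.
First, under uniform matching we locate the limit of what recommendations can do at $\theta=4$, up to corrections that vanish as demand grows (Theorem~\ref{thm:threshold}).
Under priority matching, in contrast, every constant control has a unique almost sure limit (Theorem~\ref{thm:unique}).
Second, for fleets with baseline rates bounded below and comparable priors of weight $t_0$, we prove a speed limit for all recommendation and matching policies.
Up to an error of mean $O(\log\theta/\theta)$, adherence never exceeds the larger of its initial value and
\[
\frac{2}{\pi\theta}\log\Bigl(1+\frac{t}{t_0}\Bigr)
\]
(Theorem~\ref{thm:limit}).
Finally, we show that in a sufficiently large market any fixed priority order keeps up with this curve, capped at one, to within $O(1/\theta)$ with high probability (Theorem~\ref{thm:priority}).
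The constant $\pi/2$ in the exponent of the recovery time is therefore sharp (Theorem~\ref{thm:time}).

Section~\ref{sec:model} sets up the model, Section~\ref{sec:theory} contains the results and their proofs, and Section~\ref{sec:numerical} evaluates the formulas in two examples.

\section{Model Formulation}\label{sec:model}

We use the microscopic model of \cite{source}.
The only change is that the matching rule becomes a decision of the platform.
There are $K$ drivers, and epochs are indexed by $t\in\mathbb Z_{\ge0}$.

\subsection{Beliefs and Participation}

Driver $i$ has a baseline participation probability $p_i\in(0,1]$ and counts $\alpha_i(t),\beta_i(t)>0$ with deterministic initial values.
Its total count and its adherence are
\[
n_i(t):=\alpha_i(t)+\beta_i(t),\qquad x_i(t):=\frac{\alpha_i(t)}{n_i(t)}.
\]
Given a recommendation probability $u_i(t)\in[0,1]$, it participates with probability
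\begin{equation}\label{eq:q}
q_i(t):=(1-x_i(t))p_i+x_i(t)u_i(t)\ \ge\ p_i\frac{\beta_i(t)}{n_i(t)}.
\end{equation}
We realize the participation indicator as $B_i(t):=\one\{\xi_i(t)\le q_i(t)\}$, with $\xi_i(t)$ uniform on $[0,1]$.
Demand is $D(t)\sim\mathrm{Poisson}(\lambda)$ with $\lambda>0$.
The $\sigma$-algebra $\F_t$ contains all randomness used up to the end of epoch $t$.
The variables $\xi_1(t),\dots,\xi_K(t),D(t)$ are independent of each other and of $\F_{t-1}$.

If $A_i(t)\in\{0,1\}$ indicates that driver $i$ receives a passenger, then
\[
\alpha_i(t+1)=\alpha_i(t)+A_i(t),\qquad \beta_i(t+1)=\beta_i(t)+B_i(t)-A_i(t).
\]
A driver with $B_i(t)=1$ and $A_i(t)=0$ is said to \emph{fail}.

\subsection{Recommendation and Matching Policies}

\begin{definition}[Policy]
A policy consists of $\F_{t-1}$-measurable recommendations $u_i(t)\in[0,1]$ and $\F_t$-measurable allocations with $A_i(t)\le B_i(t)$ and $\sum_iA_i(t)\le D(t)$.
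\end{definition}

A policy may thus be randomized, targeted and history dependent, and it may leave passengers unserved.
Let
\[
s_i(t):=\PP\bigl(A_i(t)=1\mid B_i(t)=1,\F_{t-1}\bigr),\qquad N(t):=\sum_iB_i(t),\qquad M_{-i}(t):=N(t)-B_i(t).
\]

\begin{definition}[Uniform and priority matching]
Both rules serve $\min\{D(t),N(t)\}$ participating drivers.
Uniform matching, the rule of \cite{source}, selects them uniformly at random.
Priority matching selects those with the smallest indices.
The allocation probabilities are, respectively,
\begin{equation}\label{eq:s}
s_i(t)=\E\Bigl[\min\Bigl\{1,\frac{D(t)}{1+M_{-i}(t)}\Bigr\}\Bigm|\F_{t-1}\Bigr],
\qquad
s_i(t)=\PP\Bigl(D(t)>\sum_{j<i}B_j(t)\Bigm|\F_{t-1}\Bigr).
\end{equation}
\end{definition}

The labeling of the drivers is arbitrary throughout.

\subsection{Oversupply and Performance Metrics}

\begin{definition}[Oversupply ratio and fleet adherence]
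The baseline supply, the oversupply ratio and the fleet adherence are
\[
S:=\sum_ip_i,\qquad \theta:=\frac S\lambda,\qquad X(t):=\sum_iw_ix_i(t),\quad\text{where } w_i:=\frac{p_i}{S}.
\]
The recovery time for a floor $\underline x\in(0,1)$ is $T_{\underline x}:=\inf\{t:X(t)\ge\underline x\}$.
\end{definition}

For equal baseline rates, $X$ is the ordinary population mean of the $x_i$.
By \eqref{eq:q}, $S(1-X(t))$ is the expected supply that the platform cannot suppress.

\begin{remark}[Prediction of the pooled recursion]
In the recursion of \cite{source}, the pooled adherence $\bar x(t+1)$ is a convex combination of $\bar x(t)$ and $\E\min\{1,D/(1+(K-1)\bar q)\}$, where $K\bar q\ge S(1-\bar x(t))$.
The latter quantity is at most $1/(\theta(1-\bar x(t)))$.
Hence $[0,1/2]$ is invariant under every control when $\theta\ge4$.
Given $(D(t),N(t))$, the pooled counts have the same increments under uniform and priority matching, so pooling suggests that the matching rule is irrelevant.
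The results below show that it is decisive.
\end{remark}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Preliminaries}

Besides martingale convergence, we use three standard inequalities \cite{williams,blm}.
\begin{itemize}
\item (Ville) A nonnegative supermartingale $Z$ satisfies $\PP(\sup_tZ_t\ge a)\le\E Z_0/a$.
\item (Doob) A martingale $Z$ satisfies $\E\max_{k\le t}|Z_k|\le2(\E Z_t^2)^{1/2}$.
\item (Bernstein) A sum $Y$ of independent $[0,1]$-valued variables with $\E Y\le\lambda$ satisfies $\PP(Y\ge\E Y+\eps\lambda)\le e^{-\eps^2\lambda/3}$ for $\eps\in(0,1]$.
\end{itemize}

\begin{lemma}[Beliefs follow allocation probabilities]\label{lem:track}
Under every policy, almost surely, for every $i$,
\[
\liminf_ts_i(t)\le\liminf_tx_i(t)\le\limsup_tx_i(t)\le\limsup_ts_i(t).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:q}, $q_i(t)\ge p_i\beta_i(0)/(n_i(0)+t)$.
The conditional Borel--Cantelli lemma gives $n_i(t)\to\infty$.
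The terms
\begin{equation}\label{eq:md}
\frac{A_i(t)-B_i(t)s_i(t)}{n_i(t)+1}=\frac{A_i(t)-B_i(t)s_i(t)}{n_i(t+1)}
\end{equation}
are martingale differences that vanish when $B_i(t)=0$.
Their squares sum to at most $\sum_{j\ge1}j^{-2}<2$, so their series converges almost surely.
Kronecker's lemma yields $x_i(t)=n_i(t)^{-1}\sum_{k<t}B_i(k)s_i(k)+o(1)$, and the claim follows.
\end{proof}

\subsection{The Oversupply Threshold Under Uniform Matching}

\begin{theorem}[Threshold at four]\label{thm:threshold}
Assume uniform matching.
\begin{enumerate}
\item If $\theta<4(1-3/\sqrt\lambda)$ and $u_i(t)\equiv0$, then from any initial beliefs, almost surely, $\liminf_tx_i(t)\ge1-3/\sqrt\lambda$ for every $i$.
\item Let $\delta\in(0,1)$ satisfy $(1-\delta)\theta>4+2/\lambda$, and let $\alpha_i(0)\le\beta_i(0)$ for all $i$. Put
\[
r:=\frac{(1-\delta)\theta}{2}-\frac1\lambda-1>1,\qquad d_i:=\lfloor\beta_i(0)-\alpha_i(0)\rfloor+1.
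\]
Then every recommendation policy satisfies
\[
\PP\Bigl(\sup_tX(t)>\frac{1+\delta}{2}\Bigr)\le\frac1\delta\sum_iw_i\,r^{-d_i}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, note that the hypothesis forces $\lambda>9$.
Let $\mu(t):=\max\{\lambda,1+S(1-X(t))\}$.
Given $\F_{t-1}$, both the mean and the variance of $1+M_{-i}(t)$ are at most $\mu(t)$.
For $\mu\ge\lambda$ we have $\min\{1,d/n\}\ge\min\{d,\lambda\}/\max\{n,\mu\}$.
Independence and Jensen's inequality then give
\[
s_i(t)\ge\frac{\lambda-\sqrt\lambda}{\mu(t)+\sqrt{\mu(t)}}\ge\frac{\lambda}{\mu(t)}\Bigl(1-\frac2{\sqrt\lambda}\Bigr).
\]
Let $z:=\min_i\liminf_tx_i(t)$.
Then $\limsup_t\mu(t)\le(\lambda+1)\max\{1,\theta(1-z)\}$, so Lemma~\ref{lem:track} gives
\[
\max\{z,\theta z(1-z)\}\ge1-3/\sqrt\lambda.
\]
Since $\theta z(1-z)\le\theta/4<1-3/\sqrt\lambda$, the maximum equals $z$.

For the second part, let $T$ be the first epoch with $X(t)>(1+\delta)/2$.
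For $t<T$ we have $\sum_{j\ne i}q_j(t)\ge(1-\delta)S/2-1=\lambda(r+1)$, and therefore
\[
s_i(t)\le\lambda\,\E\Bigl[\frac1{1+M_{-i}(t)}\Bigm|\F_{t-1}\Bigr]
=\lambda\int_0^1\prod_{j\ne i}(1-q_j(t)v)\,dv
\le\frac{\lambda}{\sum_{j\ne i}q_j(t)}\le\frac1{r+1}.
\]
Define
\[
R_i(t):=r^{(\alpha_i(t)-\alpha_i(0))-(\beta_i(t)-\beta_i(0))-d_i}.
\]
A participation before $T$ multiplies $R_i$ by a factor of conditional mean $s_ir+(1-s_i)/r\le1$.
Thus $\sum_iw_iR_i(t\wedge T)$ is a nonnegative supermartingale.
If $x_i(t)>1/2$, the integer exponent in $R_i(t)$ is nonnegative.
Hence $x_i\le(1+R_i)/2$ at all times, and $T<\infty$ implies $\sum_iw_iR_i(T)>\delta$.
Ville's inequality completes the proof.
\end{proof}

\begin{remark}[Mild favoritism does not help]\label{rem:favor}
Suppose that a matching rule keeps every $s_i(t)$ at most $\gamma$ times its value under uniform matching.
The second part then holds, with the same proof, after replacing $\lambda$ by $\gamma\lambda$ and $\theta$ by $\theta/\gamma$.
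A reliable escape from deep distrust therefore requires favoring some drivers by a factor of at least $(S-2)/(4\lambda)$, which is about $\theta/4$.
\end{remark}

\subsection{Global Convergence Under Priority Matching}

\begin{theorem}[Unique limit]\label{thm:unique}
Assume priority matching and constant recommendations $u_i\in[0,1]$.
Define recursively
\[
x_i^\star:=\PP\Bigl(D>\sum_{j<i}B_j^\star\Bigr),
\]
where $D\sim\mathrm{Poisson}(\lambda)$ and the variables $B_j^\star\sim\mathrm{Bernoulli}((1-x_j^\star)p_j+x_j^\star u_j)$ are independent.
Then, from any initial beliefs, $x_i(t)\to x_i^\star$ almost surely for every $i$.
\end{theorem}

\begin{proof}
By \eqref{eq:s}, $s_1(t)=x_1^\star$, and $s_i(t)$ is a polynomial in $q_1(t),\dots,q_{i-1}(t)$.
If $x_j(t)\to x_j^\star$ for all $j<i$, then $s_i(t)\to x_i^\star$.
Lemma~\ref{lem:track} completes the induction.
\end{proof}

Priority matching thus erases the long-run influence of the initial beliefs.
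We now turn to the time that recovery takes.

\subsection{Standing Assumptions for the Recovery Analysis}

\begin{assumption}[Comparable drivers]\label{ass:regular}
We have $\theta\ge4$, and there are $L\ge1$ and $t_0\ge1$ such that, for all $i$,
\[
p_i\ge1/L,\qquad \beta_i(0)\ge t_0/L,\qquad n_i(0)\le Lt_0.
\]
\end{assumption}

The parameter $t_0$ is the weight of the priors, measured in epochs.
Uniform priors are covered by $t_0=1$.
From now on, $C$ denotes a positive constant that depends only on $L$ and may change from line to line.

\begin{definition}[Entrenched fleet]
A fleet satisfying Assumption~\ref{ass:regular} is entrenched if $t_0\ge\theta^2$ and, for all $i$,
\[
\alpha_i(0)\le Lt_0/\theta,\qquad\beta_i(0)\ge(1-L/\theta)p_it_0.
\]
\end{definition}

This describes a fleet that has already spent $t_0$ epochs at an adherence of order $1/\theta$.
Define the clock $h_t$ and the benchmark curve $\ell$ by
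\[
h_t:=t_0+t,\qquad \ell(t):=\min\Bigl\{1,\frac{2}{\pi\theta}\log\frac{h_t}{t_0}\Bigr\}.
\]

The following heuristic, which is not used in the proofs, explains the constant.
Take a driver with $p_i=1$ who has failed for $\tau$ epochs.
From then on, tell it to stay home, and serve it whenever it appears.
Its failure count stays at $\tau$ and $n_i^2$ grows at rate $2\tau$, so at time $\tau(1+v)$ it appears with probability $(1+2v)^{-1/2}$.
On a logarithmic time axis it occupies a total capacity of
\begin{equation}\label{eq:pi}
\int_0^\infty\frac{dv}{(1+v)\sqrt{1+2v}}=\Bigl[2\arctan\sqrt{1+2v}\Bigr]_0^\infty=\frac\pi2,
\end{equation}
whatever $\tau$ is.
The capacity available by epoch $t$ on that axis is $\lambda\log(h_t/t_0)$.
We must show that no other treatment of a driver is cheaper, and that priority matching wastes almost none of this capacity.

\subsection{The Cost of Restoring One Driver}

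We price a ride at epoch $t$ at about $1/h_t$ and bound the cost of each driver separately, in the spirit of Whittle's relaxation \cite{whittle}.
The bound rests on a deterministic inequality, in which $b$ stands for the failure count and $m$ for the total count.
For $\mu,\kappa>0$, define
\[
\psi(\mu,\kappa):=\int_0^\infty\frac{\sqrt{\mu^2+2\kappa v}-\kappa}{(1+v)^2}\,dv.
\]

\begin{lemma}[Cost inequality]\label{lem:cost}
\leavevmode
\begin{enumerate}
\item Let $a>0$. Let $b:[a,\infty)\to(0,\infty)$ be a nondecreasing right-continuous step function, with finitely many jumps on bounded intervals and $b(\tau)\le\tau$. Put $m(\tau):=\bigl(b(a)^2+2\int_a^\tau b\bigr)^{1/2}$. Then, for all $\tau\ge a$,
\[
\int_a^\tau\frac{m(\sigma)-b(\sigma)}{\sigma^2}\,d\sigma\ \ge\ \frac\pi2\,\frac{b(a)}{a}-\psi\Bigl(\frac{m(\tau)}\tau,\frac{b(\tau)}\tau\Bigr).
\]
\item Let $\kappa,y\in(0,1]$ and $\rho,\omega\ge0$ satisfy $\kappa\le y(\kappa+\rho)$ and $0<\mu\le\kappa+\rho+\omega$. Then
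\[
\psi(\mu,\kappa)\le\frac\pi2y+3\rho+\omega.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $\mu,\kappa\in(0,1]$,
\begin{equation}\label{eq:mono}
\partial_\kappa\psi(\mu,\kappa)
=\int_0^\infty\frac{v\,dv}{(1+v)^2\sqrt{\mu^2+2\kappa v}}-1
\ge\int_0^\infty\frac{v\,dv}{(1+v)^2\sqrt{1+2v}}-1=0,
\end{equation}
because the last integrand is the derivative of $-\sqrt{1+2v}/(1+v)$.
The substitution $\sigma=\tau(1+v)$ gives
\[
\Psi(\tau):=\psi\Bigl(\frac{m(\tau)}\tau,\frac{b(\tau)}\tau\Bigr)
=\int_\tau^\infty\frac{\sqrt{m(\tau)^2+2b(\tau)(\sigma-\tau)}-b(\tau)}{\sigma^2}\,d\sigma.
\]
Between jumps of $b$ the integrand does not depend on $\tau$, so $\Psi'(\tau)=-(m(\tau)-b(\tau))/\tau^2$.
The function $m$ is continuous, and $b(\tau)\le\tau$ implies $m(\tau)\le\tau$.
By \eqref{eq:mono}, every jump of $\Psi$ is therefore nonnegative.
Hence the integral in the first part is at least $\Psi(a)-\Psi(\tau)$.
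With $\kappa:=b(a)/a\le1$, integration by parts and \eqref{eq:pi} give
\[
\Psi(a)=\psi(\kappa,\kappa)\ge\kappa\int_0^\infty\frac{\sqrt{1+2v}-1}{(1+v)^2}\,dv=\frac\pi2\kappa.
\]

For the second part, put $\nu:=\kappa+\rho$.
Then $\sqrt{\mu^2+2\kappa v}\le\omega+\sqrt{\nu^2+2y\nu v}$, and integration by parts gives
\[
\psi(\mu,\kappa)\le\omega+\rho+\int_0^\infty\frac{y\,dv}{(1+v)\sqrt{1+2yv/\nu}}.
\]
Since $\nu\le y(1+\rho)+\rho\le y+2\rho$, we have $1+2yv/\nu\ge(1+2v)\,y/(y+2\rho)$.
By \eqref{eq:pi}, the last integral is at most $\frac\pi2\sqrt{y(y+2\rho)}\le\frac\pi2(y+\rho)$.
Finally, $1+\pi/2<3$.
\end{proof}

Inequality \eqref{eq:mono} says that further failures never lower the remaining cost $\psi$.
It holds with equality at $(\mu,\kappa)=(1,1)$, the state of a driver who has never been served.
Leaving such drivers to wait is thus free at these prices, which is why a priority order can match the bound.

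\subsection{A Speed Limit for All Policies}

Define the participation noise
\[
W_i(t):=\sum_{k<t}\bigl(B_i(k)-q_i(k)\bigr),\qquad V_i(t):=2\max_{k\le t}|W_i(k)|.
\]
Since $\E W_i(t)^2\le t/4$, Doob's inequality gives $\E V_i(t)\le2\sqrt t$.
Define also the failure deficits
\[
\Delta_i(t):=\Bigl(1-\frac{\beta_i(t)}{p_ih_t}\Bigr)^+,\qquad\Delta(t):=\sum_iw_i\Delta_i(t).
\]

\begin{lemma}[Growth after a given epoch]\label{lem:growth}
Let Assumption~\ref{ass:regular} hold. Fix a policy and a deterministic epoch $t_1$.
There is a random variable $\mathcal E_1\ge0$ such that $X(t)\le\ell(t)+\mathcal E_1$ for all $t\ge t_1$, and
\[
\E\mathcal E_1\le\E\Delta(t_1)+C\Bigl(\frac1\theta+\frac{\max_i\alpha_i(0)}{h_{t_1}}+\frac1{\sqrt{h_{t_1}}}\Bigr).
\]
\end{lemma}

\begin{proof}
Fix a driver and omit its index.
Put $\tau_t:=ph_t$ and $b_t:=\min\{\beta(t),\tau_t\}$.
In Lemma~\ref{lem:cost}, take $a=\tau_{t_1}$ and $b=b_t$ on $[\tau_t,\tau_{t+1})$, and write $m_t:=m(\tau_t)$.

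We first compare $m_t$ with the true count $n(t)$.
By \eqref{eq:q}, $pb_t\le q(t)n(t)$, so
\[
m_{t+1}^2=m_t^2+2pb_t\le\bigl(\max\{m_t,n(t)\}+q(t)\bigr)^2.
\]
It follows that
\[
m_{t+1}-n(t+1)\le(m_t-n(t))^+-\bigl(W(t+1)-W(t)\bigr).
\]
Also $m_{t_1}=b_{t_1}\le n(t_1)$.
Iterating from the last epoch $k\le t$ with $m_k\le n(k)$ gives $m_t\le n(t)+V(t)$.
Consequently,
\begin{equation}\label{eq:shadow}
m_t\le b_t+\alpha(t)+V(t),\qquad m_{t+1}\le b_t+\alpha(t)+V(t)+1.
\end{equation}
If $b_t=\beta(t)$, the first inequality has just been proved, and otherwise $m_t\le\tau_t=b_t$.
The second follows from the first and $m_{t+1}^2\le m_t^2+2b_t$.

We may now apply the second part of Lemma~\ref{lem:cost} with
\[
(\mu,\kappa,\rho,\omega)=\frac{1}{\tau_t}\bigl(m_t,b_t,\alpha(t),V(t)\bigr),\qquad y=1-x(t)\ge\frac{b_t}{b_t+\alpha(t)}.
\]
In the first part we bound $m(\sigma)$ by $m_{k+1}$ on $[\tau_k,\tau_{k+1})$ and use \eqref{eq:shadow}.
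Since $b(a)/a=1-\Delta_i(t_1)$, this gives, on every sample path and for all $t\ge t_1$,
\begin{equation}\label{eq:driver}
\frac\pi2\,p_i\bigl(x_i(t)-\Delta_i(t_1)\bigr)
\le\frac{3\alpha_i(t)+V_i(t)}{h_t}+\sum_{k=t_1}^{t-1}\frac{\alpha_i(k)+V_i(k)+1}{h_kh_{k+1}}.
\end{equation}

Next we use the constraint $\sum_iA_i(k)\le D(k)$.
It implies $\sum_i(\alpha_i(k)+V_i(k)+1)\le\lambda h_k+G(k)$, where
\[
G(k):=\sum_i\bigl(\alpha_i(0)+V_i(k)+1\bigr)+\max_{k'\le k}\Bigl|\sum_{j<k'}(D(j)-\lambda)\Bigr|.
\]
As $G$ is nondecreasing, $G(t)/h_t\le\sum_{k\ge t}G(k)/(h_kh_{k+1})$.
Also $\sum_{k<t}1/h_{k+1}\le\log(h_t/t_0)$.
Summing \eqref{eq:driver} over $i$ and dividing by $\pi S/2$ yields
\[
X(t)\le\frac{2}{\pi\theta}\log\frac{h_t}{t_0}+\mathcal E_1,\qquad
\mathcal E_1:=\Delta(t_1)+\frac{6}{\pi\theta}+\frac{6}{\pi S}\sum_{k\ge t_1}\frac{G(k)}{h_kh_{k+1}}.
\]
Since $X\le1$, the logarithmic term may be replaced by $\ell(t)$.

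Finally, $\lambda\le K$, so Doob's inequality gives $\E G(k)\le K\max_i\alpha_i(0)+5K\sqrt{h_k}$.
The bound on $\E\mathcal E_1$ follows from $K\le LS$ and
\[
\sum_{k\ge t_1}\frac1{h_kh_{k+1}}=\frac1{h_{t_1}},\qquad
\sum_{k\ge t_1}\frac1{\sqrt{h_k}\,h_{k+1}}\le\frac2{\sqrt{h_{t_1}}}.\qedhere
\]
\end{proof}

For an entrenched fleet, $\Delta(0)$ is already small.
The next lemma shows that any fleet satisfying Assumption~\ref{ass:regular} reaches such a state after about $\theta^2t_0$ epochs, whatever the platform does.

\begin{lemma}[Initial phase]\label{lem:initial}
Let Assumption~\ref{ass:regular} hold and let $t_1:=\lceil\theta^2t_0\rceil$. Under every policy,
\[
\E\max_{t\le t_1}\bigl(X(t)-X(0)\bigr)\le\frac{C\log\theta}{\theta},\qquad
\E\Delta(t_1)\le\frac{C\log\theta}{\theta}.
\]
\end{lemma}

\begin{proof}
Put $q_0:=1/(2L^3)$ and $J_i(t):=\#\{k<t:\xi_i(k)\le q_0\}$.
Since $1-e^{-1}>1/2$, the process $\exp(q_0t/2-J_i(t))$ is a supermartingale.
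By Ville's inequality, the event
\[
\mathcal G_i:=\{J_i(t)\ge q_0t/2-\log\theta\ \text{ for all }t\}
\]
has probability at least $1-1/\theta$. Define
\[
\underline n(t):=\frac{t_0}L+\Bigl(\frac{q_0t}2-\log\theta\Bigr)^+,\qquad
H:=\sum_{k<t_1}\frac1{\underline n(k)},\qquad
\zeta_i:=\sum_{k<t_1}\frac{A_i(k)}{\underline n(k)}.
\]
We have $\underline n(k)\ge1/L$ for all $k$, and $\underline n(k)\ge q_0h_k/4$ for $k\ge4\log\theta/q_0$.
Thus $H\le C\log\theta$.
Let $\chi_i:=2\zeta_i+\one_{\mathcal G_i^c}$.
Since $w_i\le1/S$ and $\E\sum_iA_i(k)\le\lambda$,
\begin{equation}\label{eq:chi}
\E\sum_iw_i\chi_i\le\frac{2H+1}{\theta}\le\frac{C\log\theta}\theta.
\end{equation}

Fix a driver, omit its index, and work on the event $\{\chi<1\}$.
On it, $\mathcal G$ holds and $\zeta<1/2$.
As $\underline n$ is nondecreasing, $\alpha(t)-\alpha(0)\le\zeta\underline n(t)$ for $t\le t_1$.
We claim that $n(t)\ge n(0)+J(t)$ for $t\le t_1$, which implies $n(t)\ge\underline n(t)$.
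The claim is clear at $t=0$.
If it holds at $t<t_1$, then $\alpha(t)-\alpha(0)\le n(t)/2$, and hence
\[
q(t)\ge\frac{p\,\beta(t)}{2(\alpha(0)+\beta(t))}\ge\frac{p\,\beta(0)}{2n(0)}\ge q_0.
\]
So $B(t)\ge J(t+1)-J(t)$, and the claim holds at $t+1$.

For $t\le t_1$ we obtain
\[
x(t)\le\frac{\alpha(0)}{n(t)}+\zeta\le\min\Bigl\{x(0),\frac{Lt_0}{\underline n(t)}\Bigr\}+\zeta.
\]
Summing \eqref{eq:q} over time gives $n(t_1)\ge p(1-\zeta)t_1-Lt_0H-|W(t_1)|$. Therefore
\[
\beta(t_1)\ge(1-\zeta)n(t_1)-Lt_0\ge p(1-2\zeta)t_1-Lt_0(H+1)-|W(t_1)|.
\]
We have shown that, on $\{\chi_i<1\}$,
\[
\max_{t\le t_1}x_i(t)\le x_i(0)+\chi_i,\qquad
\Delta_i(t_1)\le\chi_i+\frac{t_0+L^2t_0(H+1)+L|W_i(t_1)|}{t_1}.
\]
Both inequalities are trivial on $\{\chi_i\ge1\}$.
The last fraction has expectation at most $C/\theta$.
Averaging with the weights $w_i$ and using \eqref{eq:chi} completes the proof.
\end{proof}

\begin{theorem}[Speed limit]\label{thm:limit}
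Let Assumption~\ref{ass:regular} hold.
For every policy there is a random variable $\mathcal E\ge0$ such that
\[
X(t)\le\max\{X(0),\ell(t)\}+\mathcal E\quad\text{for all }t\ge0,
\qquad \E\mathcal E\le\frac{C\log\theta}{\theta}.
\]
If the fleet is entrenched, this holds with $\E\mathcal E\le C/\theta$.
\end{theorem}

\begin{proof}
In general, take $t_1=\lceil\theta^2t_0\rceil$ and $\mathcal E:=\mathcal E_1+\max_{t\le t_1}(X(t)-X(0))$, and apply Lemmas~\ref{lem:growth} and~\ref{lem:initial}.
For an entrenched fleet, take $t_1=0$ and $\mathcal E:=\mathcal E_1$.
Then $\Delta(0)\le L/\theta$, $\max_i\alpha_i(0)/h_0\le L/\theta$ and $h_0^{-1/2}\le1/\theta$.
\end{proof}

\subsection{Priority Matching Attains the Speed Limit}

\begin{definition}[Priority policy]\label{def:policy}
For $1<\lambda\le S$, put $\eps:=\lambda^{-1/3}$.
The priority policy uses priority matching and gives all drivers the same recommendation
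\[
u(t):=\frac{\bigl((1-\eps)\lambda-S(1-X(t))\bigr)^+}{\sum_ix_i(t)}.
\]
\end{definition}

The numerator is at most $SX(t)\le\sum_ix_i(t)$, so $u(t)\in[0,1]$.
The recommendation only fills spare capacity:
\begin{equation}\label{eq:load}
\sum_iq_i(t)=\max\{S(1-X(t)),(1-\eps)\lambda\}.
\end{equation}

\begin{theorem}[Recovery under priority matching]\label{thm:priority}
Let Assumption~\ref{ass:regular} hold.
There is $C_0$, depending only on $L$, such that the priority policy has the following properties whenever $\lambda\ge C_0(\theta+\log t_0)^3$.
\begin{enumerate}
\item With probability at least $1-\exp(-\lambda^{1/3}/10)$,
\[
X(t)\ge\ell(t)-\frac C\theta\ \text{ for all }t,\qquad
\liminf_tx_i(t)\ge1-\exp(-\lambda^{1/3}/4)\ \text{ for all }i.
\]
\item At every epoch, $\E[\sum_iA_i(t)\mid\F_{t-1}]\ge(1-2\lambda^{-1/3})\lambda$.
\end{enumerate}
The first property also holds for priority matching with $u\equiv0$.
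\end{theorem}

\begin{proof}
Take $C_0\ge8$, so that $\eps\le\min\{1/6,1/\theta\}$ and $\eps\lambda\ge1$.
Put $f:=e^{-\eps^2\lambda/4}=\exp(-\lambda^{1/3}/4)$.
Let $M$ be a sum of independent Bernoulli variables, independent of $D\sim\mathrm{Poisson}(\lambda)$, with $\E M\le(1-\eps)\lambda$.
With $z=(1-\eps)^{-1/2}$,
\begin{equation}\label{eq:overflow}
\PP(M\ge D)\le\E z^{M-D}\le\exp\bigl(-\lambda(1-\sqrt{1-\eps})^2\bigr)\le f.
\end{equation}

\emph{Step 1: deadlines.}
We assign to each driver an epoch after which it is very unlikely to fail. These deadlines are used only in the analysis. Put
\[
c_t:=4L^2t_0+t,\qquad v(t):=\log\frac{c_t}{c_0},\qquad\Lambda:=\frac2\pi(1-3\eps)\lambda,
\]
\[
v_i:=\frac1\Lambda\sum_{j\le i}p_j,\qquad t_i^*:=\lfloor c_0e^{v_i}-c_0\rfloor.
\]
Call driver $i$ \emph{protected} at epoch $t$ if $t_i^*\le t$.
The protected drivers form an initial segment of the priority order.
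Every driver with $v_i\le v(t)$ is protected, and every protected driver has $v_i\le v(t)+1/c_t$.

Let $\varphi(v):=(2e^v-1)^{-1/2}$ for $v\ge0$, and $\varphi(v):=1$ for $v<0$.
This function is nonincreasing, and $\int_0^\infty\varphi=\pi/2$ by \eqref{eq:pi}.
For $v\ge0$ it satisfies $e^{-v/2}/\sqrt2\le\varphi(v)\le e^{-v/2}$.

\emph{Step 2: independent comparison processes.}
Let $\hat\beta_i:=Lt_0+\#\{k<t_i^*:\xi_i(k)\le p_i\}\ge1$.
Set $\hat n_i(t_i^*):=\hat\beta_i$ and, for $t\ge t_i^*$,
\[
\hat n_i(t+1):=\hat n_i(t)+\one\Bigl\{\xi_i(t)\le\frac{p_i\hat\beta_i}{\hat n_i(t)+1}\Bigr\},\qquad
\hat y_i(t):=\frac{\hat\beta_i}{\hat n_i(t)}.
\]
The process $\hat y_i$ depends only on $\xi_i$, so these processes are independent across drivers.
Their drift is
\[
\E[\hat y_i(t+1)-\hat y_i(t)\mid\F_{t-1}]
=-\frac{p_i\hat\beta_i^2}{\hat n_i(t)(\hat n_i(t)+1)^2}
\le-\frac{p_i\hat\beta_i}{(\hat\beta_i+1)^2}\,\hat y_i(t)^3
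\le-\gamma_i\hat y_i(t)^3,
\]
where $\gamma_i:=p_i/(\hat\beta_i+3)$.
By Jensen's inequality, $\bar y_t:=\E[\hat y_i(t)\mid\hat\beta_i]$ satisfies $\bar y_{t+1}\le\bar y_t(1-\gamma_i\bar y_t^2)$.
Hence $\bar y_{t+1}^{-2}\ge\bar y_t^{-2}+2\gamma_i$, and
\[
\bar y_t\le\Bigl(1+\frac{2p_i(t-t_i^*)}{\hat\beta_i+3}\Bigr)^{-1/2}.
\]
The right side is concave and nondecreasing in $\hat\beta_i$.
Moreover, $\E\hat\beta_i+3\le p_ic_{t_i^*}$ and $c_{t_i^*}\le c_0e^{v_i}$.
Thus, for every protected driver,
\begin{equation}\label{eq:kernel}
\E\hat y_i(t)\le\bigl(2c_t/c_{t_i^*}-1\bigr)^{-1/2}\le\varphi(v(t)-v_i).
\end{equation}

Let $\hat Q(t):=\sum_{i:\,t_i^*\le t}p_i\hat y_i(t)$, which is $\F_{t-1}$-measurable.
By \eqref{eq:kernel}, $\E\hat Q(t)$ is at most a right Riemann sum, of mesh at most $1$, of the nondecreasing $[0,1]$-valued function $a\mapsto\varphi(v(t)-a/\Lambda)$.
Such a sum exceeds the corresponding integral by at most $1$.
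Since $\int_{v(t)}^\infty\varphi\ge\sqrt{2c_0/c_t}\ge1/c_t$, we get
\[
\E\hat Q(t)\le1+\Lambda\Bigl(\frac1{c_t}+\int_0^{v(t)}\varphi\Bigr)\le1+\frac\pi2\Lambda\le(1-2\eps)\lambda.
\]
Let $T:=\lceil16\theta^2c_0e^{\pi\theta}\rceil$.
As $v_K=S/\Lambda\le\pi\theta$, all drivers are protected at $T$, and $v(T)-v_i\ge2\log(4\theta)$.
By \eqref{eq:kernel}, $\E\hat Q(T)\le S/(4\theta)=\lambda/4$.
Bernstein's inequality now gives
\begin{equation}\label{eq:Qtail}
\PP\bigl(\hat Q(t)>(1-\eps)\lambda\bigr)\le f\ \text{ for all }t,\qquad\PP\bigl(\hat Q(T)>\lambda/2\bigr)\le f.
\end{equation}

\emph{Step 3: comparison with the true fleet.}
Call epoch $k$ \emph{clean} if no protected driver fails and, in case $u(k)>0$, no driver fails at all.
We claim that if all epochs before $t$ are clean, then
\begin{equation}\label{eq:dom}
1-x_i(t)\le\hat y_i(t)\quad\text{for every driver protected at }t.
\end{equation}
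Such a driver can have failed only at epochs $k<t_i^*$ with $u(k)=0$, and at those epochs $q_i(k)\le p_i$.
So $\beta_i$ is constant on $[t_i^*,t]$ and at most $\hat\beta_i$.
On this interval, $z_i(k):=\hat\beta_in_i(k)/\beta_i(k)$ is nondecreasing and grows by at least $1$ at each participation.
We show by induction that $z_i\ge\hat n_i$, which is \eqref{eq:dom}.
This holds at $t_i^*$.
If $z_i(k)\ge\hat n_i(k)+1$, it holds at $k+1$.
Otherwise \eqref{eq:q} gives
\[
q_i(k)\ge\frac{p_i\hat\beta_i}{z_i(k)}>\frac{p_i\hat\beta_i}{\hat n_i(k)+1},
\]
so the driver participates whenever $\hat n_i$ increases. This proves the claim.

Suppose that all epochs before $t$ are clean and that $\hat Q(t)\le(1-\eps)\lambda$.
If $u(t)=0$, then \eqref{eq:dom} bounds the expected supply of protected drivers by $(1-\eps)\lambda$, and these drivers are served first.
If $u(t)>0$, then \eqref{eq:load} gives the same bound for the whole fleet.
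In either case, \eqref{eq:overflow} shows that epoch $t$ is clean with conditional probability at least $1-f$.

Let $\mathcal H\in\F_{T-1}$ be the event that every epoch $t<T$ is clean and has $\hat Q(t)\le(1-\eps)\lambda$, and that $\hat Q(T)\le\lambda/2$.
Using \eqref{eq:Qtail} and considering the first epoch that is not clean, we get $\PP(\mathcal H^c)\le(2T+1)f$.

The drivers protected at $t$ have total baseline supply at least $\min\{S,\Lambda v(t)-1\}$.
On $\mathcal H$, \eqref{eq:dom} therefore gives, for $t\le T$,
\[
X(t)\ge\min\Bigl\{1,\frac{\Lambda v(t)}S\Bigr\}-\frac{\lambda+1}{S}\ge\ell(t)-\frac C\theta.
\]
The last step uses $v(t)\ge\log(h_t/t_0)-\log(4L^2)$ and $\eps\le1/\theta$.
On $\mathcal H$ we also have $S(1-X(T))\le\lambda/2$.

\emph{Step 4: the recovery is permanent.}
Let $T'$ be the first epoch $t\ge T$ with $S(1-X(t))>(1-\eps)\lambda$.
For $T\le t<T'$, the expected supply is at most $(1-\eps)\lambda$, so \eqref{eq:overflow} gives $s_i(t)\ge1-f$ for all $i$.
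Let $Z_i(t)$ be the sum of the martingale differences \eqref{eq:md} over the epochs in $[T,t\wedge T')$, and let $Z_i^*:=\sup_t|Z_i(t)|$. Then
\[
\E Z_i(t)^2\le f\,\E\sum_k\frac{B_i(k)}{(n_i(k)+1)^2}\le2f,
\]
so $\E Z_i^*\le2\sqrt{2f}$.
For finite $t\in[T,T']$, summation by parts with the nondecreasing weights $n_i(k+1)$ gives
\[
\Bigl|\sum_{k=T}^{t-1}\bigl(A_i(k)-B_i(k)s_i(k)\bigr)\Bigr|\le2n_i(t)Z_i^*.
\]
Hence $\beta_i(t)-\beta_i(T)\le n_i(t)(f+2Z_i^*)$, and
\[
1-x_i(t)\le1-x_i(T)+f+2Z_i^*.
\]
On $\mathcal H\cap\{T'<\infty\}$ this forces $\sum_ip_i(f+2Z_i^*)\ge(1/2-\eps)\lambda\ge\lambda/3$.
The left side has mean at most $7S\sqrt f$, so that event has probability at most $21\theta\sqrt f$.

On $\mathcal H\cap\{T'=\infty\}$ we have $X(t)\ge1-1/\theta$ for all $t\ge T$, and Lemma~\ref{lem:track} gives $\liminf_tx_i(t)\ge1-f$.
The total exceptional probability is at most $(2T+1)f+21\theta\sqrt f$.
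Since $\log T\le C(\theta+\log t_0)$, it is at most $\exp(-\lambda^{1/3}/10)$ when $C_0$ is large enough.
This proves the first property.
For $u\equiv0$ the argument is the same, except that the case $u(t)>0$ never occurs.

\emph{Step 5: throughput.}
Condition on $\F_{t-1}$.
By \eqref{eq:load}, lowering the thresholds $q_i(t)$ produces a sum $N'\le N(t)$ of independent Bernoulli variables with mean $(1-\eps)\lambda$.
The difference $N'-D(t)$ has negative mean and variance at most $2\lambda$, so $\E(N'-D(t))^+\le\frac12\sqrt{2\lambda}\le\eps\lambda$.
Thus $\E\min\{D(t),N(t)\}\ge\E N'-\eps\lambda=(1-2\eps)\lambda$.
\end{proof}

The variant $u\equiv0$ requires no knowledge of the beliefs, the baseline rates or the demand rate.
The feedback in Definition~\ref{def:policy} is needed only for the throughput guarantee.

\subsection{Time-Optimal Recovery of an Adherence Floor}

\begin{problem}[Fastest recovery]
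Given a floor $\underline x\in(X(0),1)$, choose recommendations and matchings so that $T_{\underline x}$ is as small as possible.
\end{problem}

\begin{theorem}[Recovery time]\label{thm:time}
For all $L\ge1$ and $\eta\in(0,1/2)$ there is $C_1=C_1(L,\eta)$ with the following property.
Let Assumption~\ref{ass:regular} hold with $\theta\ge C_1$, and let $X(0)+\eta\le\underline x\le1-\eta$.
\begin{enumerate}
\item Under every policy, with probability at least $1-\eta$,
\[
T_{\underline x}\ge\theta^{-C_1}\,t_0\,e^{\pi\theta\underline x/2}.
\]
For an entrenched fleet, the factor $\theta^{-C_1}$ can be replaced by $1/C_1$.
\item If $\lambda\ge C_1(\theta+\log t_0)^3$, then under the priority policy, with probability at least $1-\eta$,
\[
X(t)\ge\underline x\quad\text{for all }t\ge C_1\,t_0\,e^{\pi\theta\underline x/2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:limit} and Markov's inequality, with probability at least $1-\eta$ we have $\theta\mathcal E\le C\log\theta/\eta$.
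For an entrenched fleet the bound is $C/\eta$.
Work on this event, and take $\theta$ large enough that $\mathcal E<\eta/2$.
Then $X(0)+\mathcal E<\underline x$.
If $T_{\underline x}$ is finite, it must therefore satisfy $\ell(T_{\underline x})\ge\underline x-\mathcal E$, which gives
\[
1+T_{\underline x}/t_0\ge e^{\pi\theta(\underline x-\mathcal E)/2}.
\]
For large $\theta$ the right side is at least $2$, so $T_{\underline x}/t_0$ is at least half of it.
This proves the first part.

For the second part, let $C$ be the constant of Theorem~\ref{thm:priority}, and take $\theta\ge C/\eta$.
Then $\underline x+C/\theta\le1$, so $\ell(t)-C/\theta\ge\underline x$ for all $t\ge e^{\pi C/2}t_0e^{\pi\theta\underline x/2}$.
The exceptional probability in Theorem~\ref{thm:priority} is below $\eta$ when $C_1$ is large.
\end{proof}

The condition on $\lambda$ always holds in the large-population limit, where $K$ and $\lambda$ grow with $\theta$, $t_0$ and $L$ fixed.
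For an entrenched fleet in the range of Theorem~\ref{thm:time}, targeting, reordering and full knowledge of the beliefs can then shorten recovery by at most a constant factor compared with an arbitrary fixed list.

\section{Numerical Illustration}\label{sec:numerical}

The numbers below are evaluations of our formulas. No simulation is involved.

\subsection{Persistence of the trap}

The example with several equilibria in \cite{source} has $K=50$, $p_i=0.9$ and $\lambda=10$, so $\theta=4.5$.
Taking $\delta=0.02$ in Theorem~\ref{thm:threshold} gives $r=1.105$.
Suppose that $\beta_i(0)-\alpha_i(0)\ge100$ for every driver.
Under uniform matching and any recommendation policy, the probability that fleet adherence ever exceeds $0.51$ is then at most $50\cdot1.105^{-101}<0.003$.

\subsection{Scale of the recovery time}

For $\theta=20$, each gain of $0.1$ along the curve $\ell$ multiplies $1+t/t_0$ by $e^\pi\approx23$.
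The curve reaches $1/2$ at $1+t/t_0=e^{5\pi}\approx6.6\times10^6$.
Halving the baseline supply replaces this figure by its square root, about $2.6\times10^3$.
We have not optimized the constants in the error terms, so these values show the dependence on $\theta$ and are not forecasts for a particular fleet.

\section{Conclusion}

In the participation model of \cite{source}, recommendations alone cannot reliably rescue a deeply distrustful fleet once baseline supply exceeds about four times demand.
In a sufficiently large market of comparable drivers, a fixed priority order can, while serving almost all demand.
For large $\theta$ the recovery is exponentially slow under every policy, and the optimal exponent for reaching a floor $\underline x$ is $\pi\theta\underline x/2$ to leading order.
A platform that wants a faster recovery in this model must reduce the oversupply itself.

Three questions remain open.
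For fleets that are not entrenched, our bounds differ by a polynomial factor in $\theta$.
We do not know the optimal exponent when demand is small compared with $\theta^3$.
The analysis is also specific to the update rule of \cite{source}, and does not cover forgetting, or the unequal gains and acceptance-dependent updates of \cite{aavr}.

\end{document}
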